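# Short proofs of the tight approximation bounds for frugal coverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the frugal coverage problem, a subcollection of a set system earns one unit for each element it covers and one for each set it leaves out. Caragiannis, Kaklamanis, and Kyropoulou determined the worst-case approximation ratios of three algorithms for this problem: 18/23 for the greedy algorithm, 54/67 for greedy with a corrective phase, and 75/86 for greedy with restricted set packing and semi-local optimization. Their proofs use parameterized linear programs, and the third also relies on earlier analyses of two local search heuristics. We give elementary, self-contained proofs of the three guarantees. The first two come from pricing the elements. The third comes from a procedure that removes singletons from a partition, and it holds even if the packing phases never remove more than one set at a time. Matching instances are included.

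## 1 Introduction

An instance of *frugal coverage* is a collection $\mathcal C$ of subsets of a universe $\mathcal U$ of $n$ elements, each of which lies in some set. The *profit* of a subcollection is the number of elements it covers plus the number of sets of $\mathcal C$ it omits. Huang and Svitkina [7] introduced the problem in their study of donation center location, and proved a ratio of 0.731 for the greedy algorithm. Caragiannis, Kaklamanis, and Kyropoulou [1] found the exact ratio of that algorithm and of two refinements. This paper gives simpler proofs of all three of their results.

**The algorithms.** The greedy algorithm $\mathcal A_g$ keeps selecting a set with the most uncovered elements until it has a cover. Algorithm $\mathcal A_{gc}$ then visits, in any order, the sets that covered exactly two new elements, and discards each one that is redundant when visited. Algorithm $\mathcal A_{gps}$ is greedy only while some set has at least seven uncovered elements. It continues with the restricted packing phases of Fürer and Yu [5] and ends with the semi-local optimization of Duh and Fürer [3]; Section 4 has the details. The ratios are 18/23, 54/67, and 75/86, respectively, in the worst case over instances and over the choices the algorithms leave open.

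**The analysis technique.** The proofs in [1] set up three parameterized linear programs and verify dual solutions with 13, 11, and 20 variables. The third also invokes the analysis of semi-local optimization in [3] and the packing guarantees of [5], which are proved by several rounds of token redistribution on blocking trees. We use none of these results.

Instead, we bound how many more sets an algorithm selects than a minimum cover does. For $\mathcal A_g$ and $\mathcal A_{gc}$, it is enough to add up element prices within each optimal set. For $\mathcal A_{gps}$, we prove three inequalities by exchange arguments and add them.

Several ingredients have earlier sources.

- Element prices belong to the classical analysis of greedy set cover [2, 9, 10].
- Lemmas 7 and 10 are forms of results of [3], for which we give short proofs.
- Alternating paths are used for small sets in [3, 5, 6], and a cover that minimizes both its size and its number of singletons, as in Lemma 8, appears in [5].
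- Lemma 9 extends the usual count for one-for-two swaps in set packing (see [8]) to restricted packing. It is the step that replaces the analysis of [5].
- The multipliers in Theorem 11 were suggested by the dual solution in [1], and the tight instances follow those of [1].

**Outline.** Sections 2, 3, and 4 treat $\mathcal A_g$, $\mathcal A_{gc}$, and $\mathcal A_{gps}$. Each proves the guarantee and then gives a matching instance. Section 5 mentions open problems.

## 2 The greedy algorithm

Throughout the paper, $\mathcal O=\{O_1,\dots,O_q\}$ is a minimum cover, and $X_1,\dots,X_q$ is a partition of $\mathcal U$ with $X_j\subseteq O_j$. Adding a set that covers a new element never lowers the profit, so the optimal profit is $\mathrm{OPT}=n+|\mathcal C|-q$. A cover $\mathcal S$ has profit $\mathrm{ALG}=n+|\mathcal C\setminus\mathcal S|\ge n$, and $\mathrm{OPT}=\mathrm{ALG}+|\mathcal S|-q$. Hence, for $c\ge0$,

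$$|\mathcal S|-q\le c\cdot \mathrm{ALG}\quad\Longrightarrow\quad \mathrm{ALG}\ge \frac{\mathrm{OPT}}{1+c}. \tag{1}$$

### 2.1 The pricing lemma

Let $\mathcal G$ be the greedy cover. A set of $\mathcal G$ is an *$i$-set* if it covered $i$ new elements when selected. Each such element $e$ gets the *price* $p(e)=1/i$. The prices sum to $|\mathcal G|$.

**Lemma 1** *The $t$-th largest price in $X_j$ is at most $1/t$.*

**Proof.** Among the $t$ most expensive elements of $X_j$, take one that is covered first. Just before that step, $O_j$ has at least $t$ uncovered elements. So the selected set covers at least $t$ new elements. ■

**Theorem 2** *The approximation ratio of $\mathcal A_g$ is at least $18/23$.*

**Proof.** Since $1/t<5/18$ for $t\ge4$, Lemma 1 gives

$$\sum_{e\in X_j}\Big(p(e)-\frac5{18}\Big)\le 1+\frac12+\frac13-3\cdot\frac5{18}=1 .$$

Summing over $j$ yields $|\mathcal G|-q\le 5n/18$. Apply (1) with $c=5/18$. ■

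### 2.2 The upper bound

Take a grid with three rows and six columns. The sets are the six columns, two triples that partition the first row, and three pairs that partition the second. The algorithm may select the triples, then the pairs, and then all the columns, for a profit of 18. The columns alone have profit 23.

## 3 Adding a corrective phase

### 3.1 The pricing lemma

Give each element the weight $w(e)=54p(e)-13$. The prices $1,\frac12,\frac13,\frac14$ have weights $41,14,5,\frac12$, and smaller prices have negative weight.

Call an element *secure* if it belongs to a 1-set of $\mathcal G$. The corrective phase never removes a 1-set. Among the elements of price $\frac12$ in $X_j$, let $\sigma_j$ be the number of secure ones minus the number of the others. Let $\chi_j=1$ if $O_j\notin\mathcal G$, and $\chi_j=0$ otherwise.

**Lemma 3** $w(X_j)\le 54+13\chi_j+\frac{13}{2}\sigma_j$.

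**Proof.** We apply Lemma 1 in three cases.

If $X_j$ has no element of price 1, then $w(X_j)\le14+14+5+\frac12$. Also $\sigma_j\ge-2$, so the right side is at least 41.

If $X_j$ has an element of price 1 and none of price $\frac12$, then $w(X_j)\le41+5+5+\frac12<54$ and $\sigma_j=0$.

Otherwise, $X_j$ has an element of price 1 and exactly one of price $\frac12$, and $w(X_j)\le41+14+5+\frac12=54+\frac{13}2$. If $\chi_j=1$, the claim follows from $\sigma_j\ge-1$. If $\chi_j=0$, then $O_j$ is selected no earlier than the 1-set that first covers the element of price 1. So $O_j$ is itself a 1-set, and $\sigma_j=1$. ■

Let $r$ be the number of 2-sets whose two new elements are both secure. Let $d$ be the number of sets removed in the corrective phase.

**Lemma 4** $r\le3d$.

**Proof.** Suppose that one of these $r$ sets, $A$, survives. When visited, it was the only remaining set containing some element $e$. This element is not secure, so it was first covered by a set other than $A$, and that set has been removed. Thus $e$ is one of the $2d$ new elements of the removed sets. It also determines $A$, the only set of the final cover that contains it. Hence at most $2d$ of the $r$ sets survive, and at most $d$ do not. ■

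**Theorem 5** *The approximation ratio of $\mathcal A_{gc}$ is at least $54/67$.*

**Proof.** The elements of price $\frac12$ come in pairs, one pair for each 2-set. So $\sum_j\sigma_j\le2r\le6d$, and summing Lemma 3 over $j$ gives

$$54|\mathcal G|-13n\le54q+13|\mathcal O\setminus\mathcal G|+39d .$$

The output $\mathcal S\subseteq\mathcal G$ has $|\mathcal G|-d$ sets. Therefore

$$54(|\mathcal S|-q)\le13\big(n+|\mathcal O\setminus\mathcal G|\big)\le13\,\mathrm{ALG}.$$

Apply (1) with $c=13/54$. ■

### 3.2 The upper bound

Take a grid with four rows and twelve columns, and let each column be a set. Partition the first three rows into consecutive sets of sizes 4, 3, and 2, respectively. In the fourth row, add a one-element set in each odd column. This makes $12+3+4+6+6=31$ sets.

The greedy algorithm may select the 19 horizontal sets, row by row, and then the six even columns. Each 2-set is the only selected set covering its element in an odd column, so nothing is removed. The profit is $48+6=54$, while the columns alone have profit $48+19=67$.

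## 4 Greedy with set packing phases and semi-local optimization

A *block* is a nonempty subset of a set of $\mathcal C$, and an *$i$-block* has $i$ elements. Blocks of sizes 1, 2, and 3 are *singletons*, *pairs*, and *triples*. A *packing* is a family of disjoint blocks, and every partition below consists of blocks.

*Semi-local optimization* on $W\subseteq\mathcal U$ starts from a maximal packing of triples. It completes any such packing to a partition of $W$ with a maximum matching of pairs and with singletons. One partition is *better* than another if it has fewer blocks, or equally many blocks and fewer singletons. The method inserts up to two triples and deletes up to one, for as long as this gives a better partition. For fixed triples, a maximum matching minimizes both counts. Hence the output has the following property.

> **(S)** No better partition into blocks of size at most three uses at most two new triples and drops at most one old triple.

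Algorithm $\mathcal A_{gps}$ has integer parameters $s_4,s_5,s_6\ge1$ and works on the uncovered elements as follows.

1. **Greedy phases.** Select largest blocks until no 7-block remains.
2. **Restricted packing phases.** For $i=6,5,4$, build a packing of $i$-blocks, starting from the empty one. While possible, replace $p$ of its blocks by $p+1$, where $0\le p\le s_i$. A replacement is forbidden if it increases the number of singletons that semi-local optimization produces on the uncovered elements.
3. **Semi-local optimization phase.** Partition the remaining elements by semi-local optimization.

The output $\mathcal S$ consists of one containing set of $\mathcal C$ for each chosen block. As in [5, Algorithm 1] and [1, Section 4], the restriction applies from the start of each packing phase. In [1], the parameters must be large enough for the packing guarantees of [5]. Here any positive values will do.

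### 4.1 The exchange lemmas

Our tool is a procedure that *repairs* a partition of a set $W$ using a second partition of $W$, the *guide*. Put the blocks of the first partition in separate boxes. An element is *native* in its initial box and *foreign* in any other. While some box holds a single element $x$ whose guide block $T$ is not a singleton, perform one of the following steps.

- **Merge.** If another nonempty box is contained in $T$, move $x$ into it.
- **Shift.** Otherwise, move an element of $T\setminus\{x\}$ into the box of $x$.

An empty box stays empty, so the number of nonempty boxes never grows.

**Lemma 6** *The nonempty boxes always form a partition of $W$. The procedure terminates, and then every singleton is a block of the guide. A box with a foreign element lies inside a guide block and also has a native element. If such a box has at least three elements, it has received a merge.*

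**Proof.** Call a box *settled* if it has at least two elements and lies inside a guide block. Each step moves an element from an unsettled box to a box that is settled afterwards. (In a shift, the source box meets $T$ but is not contained in it.) So a settled box stays settled and loses nothing, and no element moves twice. This proves termination, and the claim on singletons is the stopping condition.

Until a box first receives an element, it is a subset of its initial block. At that moment it is nonempty, and from then on it is settled. Only boxes of size one receive shifts, so every later arrival is a merge. ■

Let $\lambda(W)$ be the minimum number of singletons in a partition of $W$.

**Lemma 7** *Semi-local optimization on $W$ produces exactly $\lambda(W)$ singletons.*

**Proof.** Suppose it produces more. Take a guide with $\lambda(W)$ singletons, and split its larger blocks into pairs and triples. Repair the output, stopping at the first step that reduces the number of singletons. Such a step exists by Lemma 6.

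Every merge and every shift out of a triple reduces that number. So all earlier steps are shifts out of pairs, which change neither that number nor the triples. The last step creates or destroys at most one triple. We have fewer singletons and no more blocks than before, contrary to (S). ■

Let $\mathcal M$ be the partition of $\mathcal U$ chosen by $\mathcal A_{gps}$. Let $\mathcal P_i$ be the family of its $i$-blocks, and let $b_i=|\mathcal P_i|$. Write $Z$ for the union of its singletons, and $V_i$ for the union of its blocks of sizes $2,\dots,i$. For $i=6,5,4,3$, the uncovered set at the start of phase $i$ is $V_i\cup Z$, where phase 3 is the semi-local phase.

By Lemma 7 and the restriction, $b_1=\lambda(V_3\cup Z)\le\dots\le\lambda(V_6\cup Z)$. The partition $\mathcal M$ itself shows that $\lambda(V_6\cup Z)\le b_1$. So all these values equal $b_1$, and the following holds for $i=4,5,6$.

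> **(P)** No singleton-free partition of $V_i$ contains a packing obtained from $\mathcal P_i$ by adding one $i$-block, or by replacing one block with two $i$-blocks.

Indeed, the other blocks of such a partition, together with the singletons of $Z$, would partition the elements left uncovered by the new packing. There would be only $b_1$ singletons, so by Lemma 7 the replacement would be allowed, and phase $i$ would not have ended.

Put $m=q-b_1$. Call $V_i$ *good* if it has a partition into at most $m$ blocks with sizes between 2 and $i$.

**Lemma 8** *$V_6$ is good.*

**Proof.** The nonempty intersections of $X_1,\dots,X_q$ with $V_6\cup Z$ have size at most 6, because the greedy phases leave no 7-block. Repair this partition, using the blocks of $\mathcal M$ in $V_6\cup Z$ as the guide. The result has at most $q$ blocks, each of size at most 6, and its singletons lie in $Z$. There are at least $\lambda(V_6\cup Z)=|Z|$ singletons, so they make up all of $Z$. Delete them. ■

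**Lemma 9** *Let $i\in\{4,5,6\}$. If $V_i$ is good, then $V_{i-1}$ is good and*

$$|V_i|+|V_{i-1}|\le(2i-2)m+b_i .$$

**Proof.** Let $Q_1,\dots,Q_h$, with $h\le m$, be a partition showing that $V_i$ is good. Put $Q_j\cap V_{i-1}$ in box $j$, and repair using the blocks of $\mathcal M$ in $V_{i-1}$ as the guide. Let $Y_j$ be the final content of box $j$. The nonempty $Y_j$ and the blocks of $\mathcal P_i$ form a singleton-free partition $\Pi$ of $V_i$. Each $Y_j$ lies in $Q_j$ or in a guide block, so $|Y_j|\le i$. Property (P) excludes equality. Hence $V_{i-1}$ is good.

Call $Y_j$ *critical* if $|Q_j|=i$ and $Y_j$ is $Q_j$ with one element removed. Let $t$ be the number of critical boxes. We claim that

$$|V_i|+|V_{i-1}|=\sum_{j=1}^h\big(|Q_j|+|Y_j|\big)\le(2i-2)h+t .$$

Each term is at most $2i-1$. Equality forces $|Q_j|=i$ and $|Y_j|=i-1\ge3$, so by Lemma 6 the box is critical or has received a merge. But each merge empties a different box, whose term is at most $i\le2i-3$. This proves the claim. It remains to show that $t\le b_i$.

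Call $Y_j$ *mixed* if it is a pair with a foreign element. Its other element is then native. For every critical or mixed $Y_j$, choose $y_j\in Q_j\setminus Y_j$, which is possible in the mixed case because $|Q_j|\ge2$. Draw an arc from $Y_j$ to the block of $\Pi$ that contains $y_j$.

Arcs entering a box correspond to distinct foreign elements of that box. So no arc enters a critical box, and at most one enters a mixed box. Following the arcs from the critical boxes therefore gives $t$ paths, disjoint except possibly for their last blocks. A last block either belongs to $\mathcal P_i$, or is a box with a foreign element that is not mixed. In both cases it has at least three elements.

To *reverse* a path, move $y_j$ into box $j$ for each $Y_j$ on the path other than its last block. The first box becomes an $i$-block. Each inner box trades its foreign element for a native one, and so remains a pair. The last block loses one element. Thus the partition stays singleton-free.

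If a path ended outside $\mathcal P_i$, reversing it would add an $i$-block to $\mathcal P_i$. If two paths ended at the same $A\in\mathcal P_i$, reversing both would replace $A$ by two $i$-blocks, and would leave $i-2\ge2$ elements of $A$ as a block. Both contradict (P). So the $t$ paths end at distinct blocks of $\mathcal P_i$, and $t\le b_i$. ■

**Lemma 10** *If $V_3$ is good, then $b_2\le m$.*

**Proof.** Fix a partition $\mathcal Q$ of $V_3$ into at most $m$ blocks of size at most three, and suppose that $b_2>m$. Choose an inclusion-minimal $\mathcal F\subseteq\mathcal P_2$ that meets fewer than $|\mathcal F|$ blocks of $\mathcal Q$. After any one pair is deleted, $\mathcal F$ still meets at least $|\mathcal F|-1$ blocks. So $\mathcal F$ meets exactly $|\mathcal F|-1$ blocks, and each of them meets at least two pairs of $\mathcal F$.

The intersections of these blocks with $\bigcup\mathcal F$ are therefore $|\mathcal F|-1$ pairs and triples, with $2|\mathcal F|$ elements in total. Exactly two of them are triples. Substituting them for $\mathcal F$ saves a block, contrary to (S). ■

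**Theorem 11** *For all $s_4,s_5,s_6\ge1$, the approximation ratio of $\mathcal A_{gps}$ is at least $75/86$.*

**Proof.** By Lemmas 8 and 9, the sets $V_6,V_5,V_4,V_3$ are all good. Since $|V_i|=\sum_{j=2}^i jb_j$, Lemma 10 and the cases $i=4,6$ of Lemma 9 give

$$\begin{aligned}
b_2&\le m,\\
4b_2+6b_3+3b_4&\le6m,\\
4b_2+6b_3+8b_4+10b_5+5b_6&\le10m .
\end{aligned}$$

Add these with multipliers 25, 5, and 2, and substitute $m=q-b_1$:

$$75b_1+53b_2+42b_3+31b_4+20b_5+10b_6\le75q .$$

For every $i\ge1$, the coefficient of $b_i$ on the left is at least $75-11i$. As $\sum_i ib_i=n$ and $|\mathcal S|\le\sum_i b_i$, we get $75|\mathcal S|-11n\le75q$. Apply (1) with $c=11/75$. ■

### 4.2 The upper bound

Erdős and Sachs [4] proved that 5-regular graphs of arbitrarily large girth exist. Take three disjoint copies of one with girth greater than $s_5$. Their union has $6k$ vertices and $15k$ edges for some integer $k$.

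For each edge, create a *column* of five elements: one for each endpoint and three *private* ones. For each vertex, create a *row* consisting of its five elements. Finally, pick one private element from every column and group these into $5k$ triples. The instance has $75k$ elements and $26k$ sets.

There is no 6-block. Phase 5 may insert the rows one by one, since every column keeps at least three uncovered elements and so no singleton is needed. An improvement would then exchange $p\le s_5$ rows for $p+1$ columns. These would be $p+1$ edges on $p$ vertices, which the girth excludes. No 4-block remains.

Semi-local optimization may start from the $5k$ triples and complete them with one pair from each column. Each triple and the private elements of its three columns form a component of nine elements, which is covered by four blocks and has no singleton. Covering it by three blocks needs three new triples, so no step improves the partition.

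The algorithm thus selects every set and has profit $75k$. The columns alone have profit $75k+11k=86k$.

## 5 Open problems

We have not addressed the question, raised in [1], of obtaining a ratio above 75/86. Theorem 11 and Section 4.2 show that $\mathcal A_{gps}$ has exactly this ratio for every fixed choice of positive parameters, so an improvement needs more than larger swaps in the packing phases. It would also be interesting to know whether the pricing argument of Section 2 extends to the special case of donation center location for which [7] analyzes the greedy algorithm.
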